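\documentclass[11pt]{article}
\usepackage[small,compact]{titlesec}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\pp}{\mathsf p}
\newcommand{\yy}{\mathsf y}
\newcommand{\zz}{\mathsf z}
\newcommand{\sa}{\mathsf a}
\newcommand{\sU}{\mathsf U}
\newcommand{\sS}{\mathsf S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
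\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\Large Two unlabeled snapshots suffice: optimal learning of\\
interacting particle systems at any time step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-14mm}

\begin{abstract}
When many particles are imaged at widely spaced times, their trajectories cannot be reconstructed, and weak-form estimators of their potentials have a bias that more data do not remove. We show that neither trajectories nor a small time step are needed. For a gradient system of $N$ particles out of equilibrium, two unlabeled snapshots separated by any fixed time determine both the external and the interaction potential, with a Lipschitz stability constant independent of $N$. No coercivity condition or smallness of the potentials is assumed. From $M$ such pairs, a moment estimator has error $O(M^{-1/2})$ in parametric classes, and force error $O(M^{-(s-1)/(2s+d)})$ for compactly supported potentials of sufficiently large smoothness $s$ on $\R^d$, uniformly in $N$. The second rate cannot be improved even with all labels revealed, whenever $\log N\le M^{1/(2s+d)}$. The main ingredient is a uniqueness theorem that recovers the potentials from the propagator of the linearized McKean--Vlasov equation over one interval of arbitrary length. The data reveal this propagator through the covariance of density fluctuations.
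\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Images of colloids, cells or animal groups show where the particles are, but often not which particle is which. If the frames are far apart or the particles are crowded, matching them is hopeless. We ask how much is then lost for the purpose of learning the forces.

Specifically, let $N\ge2$ particles in $\R^d$ follow
\begin{equation}\label{eq:model}
dX_t^i=-\nabla V(X_t^i)\,dt-\frac1N\sum_{j\ne i}\nabla\Phi(X_t^i-X_t^j)\,dt+\sqrt2\,dW_t^i,
\end{equation}
with $\Phi$ even. Any known noise level $\sigma>0$ reduces to $\sqrt2$ by rescaling. The initial positions are independent with density $\mu_0\propto e^{-A}\nu$, where $\nu$ is a fixed centered isotropic Gaussian density. The unknown is $\theta=(V,\Phi,A)$. We observe $M\ge 2$ independent copies of the system at times $t_\ell=\ell\Delta t$, $0\le\ell\le L$, where $L\ge1$. The \emph{labeled} data are the positions $X^{i,m}_{t_\ell}$. The \emph{unlabeled} data are only the empirical measures $\mu^{N,m}_{t_\ell}=\frac1N\sum_i\delta_{X^{i,m}_{t_\ell}}$.

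Wei and Lu \cite{WL} proposed a quadratic self-test loss for unlabeled data. For a finite basis, and under hypotheses that imply coercivity, they proved the error bound $O((\Delta t)^\alpha+M^{-1/2})$, $\alpha\in\{1,2\}$, for small $\Delta t$ and with constants that grow with $N$. They asked for the minimax rates without labels, and how these compare with the rates with labels. The question matters most when $\Delta t$ is fixed and $N$ is large. In that regime the time integrals in the weak form are inaccessible, and the likelihood is a sum over $N!$ matchings.

We answer it in this regime. For a ball of compactly supported $H^s$ potentials with $s$ large enough, for every fixed $\Delta t$ and $L$, and uniformly over $2\le N\le\exp(M^{1/(2s+d)})$,
\begin{equation}\label{eq:headline}
\inf_{\widehat V,\widehat\Phi}\ \sup_\theta\ \E\big[\|\nabla\widehat V-\nabla V\|_{L^2}^2+\|\nabla\widehat\Phi-\nabla\Phi\|_{L^2}^2\big]\asymp M^{-\frac{2(s-1)}{2s+d}},
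\end{equation}
\emph{whether or not the labels are observed}.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=1.5em]
\item We construct a trajectory-free loss that uses two snapshots and no time quadrature (Section~\ref{sec:loss}). Its minimizer has no $\Delta t$ error floor, and its error bounds are uniform over all $N\ge2$ (Theorem~\ref{thm:upper}).
\item We prove a matching lower bound for labeled data (Theorem~\ref{thm:lower}).
\item We prove that two unlabeled snapshots determine $\theta$ with Lipschitz stability uniform in $N$ (Theorem~\ref{thm:stab}). This replaces the coercivity hypotheses. It rests on a uniqueness theorem for the linearized McKean--Vlasov equation (Theorem~\ref{thm:unique}).
\end{itemize}

\subsection{Related work}

\paragraph{Learning from unlabeled data.} The loss in \cite{WL} builds on \cite{GLL}. Its extension to controlled systems \cite{Wang} also has a quadrature term in its error bound. Guan et al.\ \cite{Guan} identify non-interacting gradient diffusions from a continuum of marginals, or within a countable family from three marginals at random times. Li, Cheng and Wong \cite{LCW} find minimax rates for the optimal transport displacement between two unlabeled clouds, which approximates the velocity at short lags. The idea of replacing tracking by density correlations is familiar from differential dynamic microscopy \cite{CT}. In equilibrium, pair correlations determine pair potentials by Henderson's theorem \cite{Hen}.

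\paragraph{Rates under other observation schemes.} Rates for interaction kernels are known for finely sampled labeled trajectories \cite{LMT} and for a static regression model \cite{WSL}, under coercivity conditions. Mean-field results use continuous trajectories \cite{DH} or space-time measurements of the density \cite{NPR}. Fixed time steps are treated in \cite{GHR,Nickl} for one stationary diffusion of fixed dimension.

\paragraph{Analytic tools.} Recovering a coefficient from an initial-to-final map was studied by Caro and Ruiz \cite{CR} for the Schr\"odinger equation, and by Alberola, Aroua and Caro \cite{AAC} for the heat operator. We follow the usual strategy of testing against exponential solutions. Our equation has an unknown drift and an unknown nonlocal term, and we handle the latter with solutions that concentrate at one end of the time interval. The weight that constructs them is borrowed from backward uniqueness \cite{LM}. Hierarchies for particle correlations are developed in \cite{PPS,HR,DJ}. We need bounds on their derivatives in rough directions of the potentials, and obtain them from a Cram\'er--Rao inequality. Transferring moment bounds from independent particles by a change of measure is also used in \cite{DH}.

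\medskip
Section~\ref{sec:loss} defines the estimator, Section~\ref{sec:main} states the main results, and Section~\ref{sec:id} proves identifiability. Section~\ref{sec:concl} discusses limitations. The remaining proofs are in the appendices.

\section{A trajectory-free loss without time discretization}\label{sec:loss}

We write $\tau=\Delta t$ and use only the times $0$ and $\tau$. The norm of $H^r$ is $\|\cdot\|_r$, so $\|\cdot\|_0$ is the $L^2$ norm. The Fourier projection onto frequencies at most $K$ is $P_K$. Put
\[
b=\lfloor d/2\rfloor+1,\qquad \bar r=2b+4,\qquad K_n=n^{1/(2s+d)},\qquad \varepsilon_n=K_n^{1-s}.
\]

\begin{assumption}\label{ass}
Let $s>3d/2+7$. The parameter set $\Theta$ consists of triples $\theta=(V,\Phi,A)$ with $\Phi$ even, and is one of the following.
\begin{itemize}[leftmargin=2.5em]
\item[\rm(P)] A compact convex subset of a finite-dimensional subspace of $H^s(\R^d)^3$.
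\item[\rm(S)] The set of all such $\theta$ supported in the closed ball $\overline B_R$ with $\|\theta\|_s\le B$. Here $R,B>0$ are arbitrary.
\end{itemize}
\end{assumption}

In case (P) we set $R=1$. Constants, including those hidden in $\lesssim$, may depend on $d,s,\tau,\nu,\Theta$ and on the functions $\chi,\psi_i$ chosen below. \emph{They never depend on $M$, $N$ or $\theta\in\Theta$.}

\subsection{Loss formulation and key properties}

Fix $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ on $B_{R+2}$. Fix real functions $\psi_i\in C_c^\infty$, $i\ge1$, with $\|\psi_i\|_s\le 1$ and $|\psi_i|\le1$, whose span is dense in $H^s$. Let $f_k$ be the density of $(X^1_\tau,\dots,X^k_\tau)$, and define
\[
g_N=N(f_2-f_1\otimes f_1),\qquad \Pi F(z)=\int\chi(y+z)\chi(y)F(y+z,y)\,dy .
\]
We match three groups of statistics, regarded as functions of $\theta$:
\begin{align*}
\pp_N&=(\pp_N^V,\pp_N^\Phi,\pp_N^A)=(\chi f_1,\ \Pi g_N,\ \chi\mu_0),\\
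\yy_N&=\Big(2^{-i-j}\big(\ip{\psi_i,\mu_0},\ \ip{\psi_i,f_1},\ N\operatorname{Cov}(\ip{\psi_i,\mu_0^N},\ip{\psi_j,\mu_\tau^N})\big)\Big)_{i,j},\\
\zz_N&=(2^{-j}\,\E Z_j)_j .
\end{align*}
Here $(Z_j)$ enumerates the finite products of the variables $\ip{\psi_i,\mu_t^N}$, $t\in\{0,\tau\}$. Sequences carry the $\ell^2$ norm $|\cdot|$. The three groups have different roles.
\begin{itemize}[leftmargin=1.5em]
\item The profiles $\pp_N$ determine the high frequencies of $V$, $\Phi$ and $A$.
\item The means and lagged covariances $\yy_N$ determine the low frequencies when $N$ is large.
\item The higher moments $\zz_N$ do so for the remaining, boundedly many, values of $N$.
\end{itemize}

All have unbiased estimators $\widehat\pp,\widehat\yy,\widehat\zz$ that use no labels. For $\pp^V_N,\pp^A_N,\zz_N$ and the means we take sample averages. For $\pp^\Phi_N$ and the covariances we form $\lfloor M/2\rfloor$ disjoint pairs of samples, mark the second member with a tilde, and average
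\begin{equation}\label{eq:stats}
\frac N2\,\Pi\big[\mu^{(2)}+\tilde\mu^{(2)}-\mu_\tau^N\otimes\tilde\mu_\tau^N-\tilde\mu_\tau^N\otimes\mu_\tau^N\big],\qquad
\frac N2\ip{\psi_i,\mu_0^N-\tilde\mu_0^N}\ip{\psi_j,\mu_\tau^N-\tilde\mu_\tau^N},
\end{equation}
where $\mu^{(2)}=\frac1{N(N-1)}\sum_{i\ne j}\delta_{X^i_\tau}\otimes\delta_{X^j_\tau}$. The loss is
\begin{equation}\label{eq:loss}
\begin{aligned}
\mathcal E(\vartheta)={}&M\big(\|\pp_N(\vartheta)-\widehat\pp\|_{-b}^2+|\yy_N(\vartheta)-\widehat\yy|^2+|\zz_N(\vartheta)-\widehat\zz|^2\big)\\
&+\varepsilon_M^{-2}\|P_{K_M}(\pp_N(\vartheta)-\widehat\pp)\|_1^2
+\varepsilon_{MN}^{-2}\|P_{K_{MN}}(\pp^V_N(\vartheta)-\widehat\pp^V)\|_1^2 .
\end{aligned}
\end{equation}
Fix $s'\in(3d/2+7,s)$. In the $H^{s'}$ topology $\Theta$ is compact and $\mathcal E$ is continuous. The estimator $\widehat\theta=(\widehat V,\widehat\Phi,\widehat A)$ is any measurable minimizer of $\mathcal E$ over $\Theta$.

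\subsection{The limit of many particles}

The estimator uses exact finite-$N$ moments. Its analysis also uses their limits. Let $\mu_t$ solve the McKean--Vlasov equation, and let $\cL_t$ be the linearized operator:
\begin{equation}\label{eq:mv}
\partial_t\mu=\Delta\mu+\nabla\cdot(\mu\nabla\Psi_t),\quad \Psi_t=V+\Phi*\mu_t,\qquad
\cL_t\xi=\Delta\xi+\nabla\cdot(\xi\nabla\Psi_t+\mu_t\nabla\Phi*\xi).
\end{equation}
Let $S:L^2\to L^2$ be the propagator of $\partial_t\xi=\cL_t\xi$ from time $0$ to time $\tau$. Writing $\cL^{(i)}$ for $\cL_t$ acting on $x_i$, let $g$ solve
\begin{equation}\label{eq:g}
\partial_tg=\sum_{i=1}^2\Big(\cL^{(i)}g+\nabla_i\cdot\big(\mu\otimes\mu\;\nabla_i[\Phi(x_1-x_2)-\Phi*\mu(x_i)]\big)\Big),\qquad g(0)=0 .
\end{equation}
We define $\pp_\infty=(\chi\mu_\tau,\Pi g(\tau),\chi\mu_0)$, $\zz_\infty=0$, and
\[
\yy_\infty=\Big(2^{-i-j}\big(\ip{\psi_i,\mu_0},\ \ip{\psi_i,\mu_\tau},\ \ip{\psi_j,S[\mu_0(\psi_i-\ip{\psi_i,\mu_0})]}\big)\Big)_{i,j}.
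\]
A dot denotes the derivative with respect to $\theta$ in a direction $h=(h_V,h_\Phi,h_A)$, always with $h_\Phi$ even. Proposition~\ref{prop:structure} extends these derivatives by continuity to rough directions.

\section{Error bounds and minimax rates}\label{sec:main}

All results in this section hold under Assumption~\ref{ass}, for every $\Delta t>0$.

\begin{theorem}[Stability uniform in $N$]\label{thm:stab}
There is a constant $C$ such that, for all $N\ge2$ and $\theta,\theta'\in\Theta$,
\begin{equation}\label{eq:stab}
\|\theta-\theta'\|_1\le C\big(\|\pp_N(\theta)-\pp_N(\theta')\|_1+|\yy_N(\theta)-\yy_N(\theta')|+|\zz_N(\theta)-\zz_N(\theta')|\big).
\end{equation}
In case {\rm(P)} the first term on the right can be omitted.
\end{theorem}

\begin{theorem}[Error bound without labels]\label{thm:upper}
There is a constant $C$ such that the following holds for all $M,N\ge2$ and $\theta\in\Theta$. In case {\rm(P)}, $\E\|\widehat\theta-\theta\|_1^2\le C/M$. In case {\rm(S)},
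\[
\E\|\nabla\widehat\Phi-\nabla\Phi\|_0^2\le CM^{-\frac{2(s-1)}{2s+d}},\qquad
\E\|\nabla\widehat V-\nabla V\|_0^2\le C\Big((MN)^{-\frac{2(s-1)}{2s+d}}+M^{-1}\Big).
\]
\end{theorem}

\begin{theorem}[Lower bound with labels]\label{thm:lower}
Consider case {\rm(S)} and fix $L\ge1$. There is $c>0$ such that all estimators $\widetilde V,\widetilde\Phi$ based on the labeled data satisfy
\begin{align*}
\sup_{\theta\in\Theta}\E\|\nabla\widetilde V-\nabla V\|_0^2&\ge c\,(MN)^{-\frac{2(s-1)}{2s+d}}&&\text{for all }M,N\ge 2,\\
\sup_{\theta\in\Theta}\E\|\nabla\widetilde\Phi-\nabla\Phi\|_0^2&\ge c\,M^{-\frac{2(s-1)}{2s+d}}&&\text{whenever }\log N\le M^{1/(2s+d)}.
\end{align*}
\end{theorem}

The unlabeled data are a function of the labeled data, so the last two theorems give the following.

\begin{corollary}[Labels do not change the rate]
In case {\rm(S)}, if $\log N\le M^{1/(2s+d)}$, the minimax risks for $\nabla\Phi$ and for $(\nabla V,\nabla\Phi)$ are of order $\varepsilon_M^2$, with or without labels. If $N\le M^{(d+2)/(2s-2)}$, the minimax risk for $\nabla V$ alone is of order $\varepsilon_{MN}^2$, with or without labels.
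\end{corollary}

The proof of Theorem~\ref{thm:stab} has three parts. First, high frequencies equilibrate within one time step. As a result, the derivative of $\theta\mapsto\pp_N$ is multiplication by a negative function plus a smoothing operator. Appendix~\ref{app:uniform} proves this uniformly in $N$, together with convergence of the derivatives as $N\to\infty$. Second, the statistics and their derivatives are injective for each $N\in\{2,3,\dots,\infty\}$. This is the step that has no small parameter, and it occupies Section~\ref{sec:id}. Third, a compactness argument combines the two (Appendix~\ref{app:proofs}).

\section{Identifiability from two snapshots}\label{sec:id}

\subsection{Infinitely many particles}

\begin{theorem}[The propagator determines the potentials]\label{thm:unique}
Let $\theta,\theta'\in\Theta$.
\begin{enumerate}[label=\rm(\roman*)]
\item If $\yy_\infty(\theta)=\yy_\infty(\theta')$, then $\theta=\theta'$.
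\item If $h\in H^{b+2}$ and $\dot\yy_\infty=0$ at $\theta$, then $h=0$.
\end{enumerate}
\end{theorem}

We first show that $S$ determines the effective potential $\Psi_t$ at both $t=0$ and $t=\tau$. The tool is a rigidity property of bounded perturbations of the heat equation.

\begin{lemma}[Endpoint rigidity]\label{lem:rigid}
Let $\cB_t,\cB'_t,\mathcal D_t$, $0\le t\le\tau$, be norm-continuous families of bounded operators on $L^2(\R^d)$. Let $\cU_{t,u}$ and $\cU'_{t,u}$ be the propagators of $\Delta+\cB_t$ and $\Delta+\cB'_t$. If $m_0,m_\tau\in L^\infty(\R^d)$, acting by multiplication, satisfy
\begin{equation}\label{eq:rigid}
m_\tau\,\cU_{\tau,0}-\cU'_{\tau,0}\,m_0=\int_0^\tau\cU'_{\tau,t}\mathcal D_t\,\cU_{t,0}\,dt,
\end{equation}
then $m_0$ and $m_\tau$ are constant.
\end{lemma}

\begin{proof}
\emph{Step 1: solvability uniform in a spectral shift.} We claim that for each $\lambda\in\R$ and $f\in C([0,\tau];L^2)$ the equation $\partial_tz=(\Delta+\lambda+\cB_t)z+f$ has a mild solution with
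\begin{equation}\label{eq:solv}
\sup_t\|z_t\|_0\le C\int_0^\tau\|f_t\|_0\,dt,\qquad C\text{ independent of }\lambda.
\end{equation}
No initial value is prescribed. Let $\beta>0$. For each frequency $\eta$, let $t_\eta$ maximize the concave function $\phi(t)=(\lambda-|\eta|^2)t-\beta t^2/2$ on $[0,\tau]$. Define
\[
\widehat{Gf}(t,\eta)=\int_{t_\eta}^te^{(\lambda-|\eta|^2)(t-u)}\hat f(u,\eta)\,du .
\]
Then $Gf$ solves the equation with $\cB=0$. For $u$ between $t_\eta$ and $t$ we have $\phi'(u)(t-u)\le0$, so $\phi(t)-\phi(u)\le-\beta(t-u)^2/2$. With $w(t)=e^{-\beta t^2/2}$, Minkowski's inequality gives
\[
w(t)\|Gf(t)\|_0\le\int_0^\tau e^{-\beta(t-u)^2/2}\,w(u)\|f_u\|_0\,du .
\]
Choose $\beta$ with $\sqrt{2\pi/\beta}\,\sup_t\|\cB_t\|\le1/2$. Then $z\mapsto G(\cB z+f)$ is a contraction for the norm $\sup_tw(t)\|z_t\|_0$. Its fixed point satisfies \eqref{eq:solv} with $C=2e^{\beta\tau^2/2}$.

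\emph{Step 2: solutions that overlap only near $t=0$.} Fix a unit vector $\omega$. Take functions $a,a'$ with $\hat a\in C_c^\infty(\{\eta\cdot\omega>0\})$ and $\hat a'\in C_c^\infty(\{\eta\cdot\omega<0\})$. For large $\kappa$ define $u^0,v^0$ by
\[
\hat u^0_t(\eta)=e^{(\kappa^2-|\eta|^2)t}\,\hat a(\eta-\kappa\omega),\qquad
\hat v^0_t(\eta)=e^{(|\eta|^2-\kappa^2)t}\,\hat a'(\eta-\kappa\omega).
\]
On the respective supports both exponents are at most $-c\kappa t$. Hence $\|u_t^0\|_0+\|v_t^0\|_0\lesssim e^{-c\kappa t}$. Apply Step 1 with $\lambda=\kappa^2$ to $f=\cB u^0$ and, after reversing time, to $f=\cB'^*v^0$. This gives exact solutions of
\[
\partial_tu=(\Delta+\kappa^2+\cB_t)u,\qquad-\partial_tv=(\Delta+\kappa^2+\cB_t'^*)v,
\]
with $\sup_t(\|u_t-u^0_t\|_0+\|v_t-v_t^0\|_0)\lesssim1/\kappa$. They satisfy $u_t=e^{\kappa^2t}\cU_{t,0}u_0$ and $v_t=e^{\kappa^2(\tau-t)}\cU'^*_{\tau,t}v_\tau$. Apply \eqref{eq:rigid} to $u_0$ and take the $L^2$ inner product with $e^{\kappa^2\tau}v_\tau$:
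\[
(m_\tau u_\tau,v_\tau)-(m_0u_0,v_0)=\int_0^\tau(\mathcal D_tu_t,v_t)\,dt .
\]
As $\kappa\to\infty$, the first term and the integral tend to zero. Since $u_0^0\overline{v_0^0}=a\overline{a'}$, we obtain $\int m_0\,a\overline{a'}\,dx=0$.

\emph{Step 3: conclusion.} The Fourier transforms of the products $a\overline{a'}$ are all convolutions of two test functions on $\{\eta\cdot\omega>0\}$. By translation and mollification, these are dense among test functions on that half-space. As $\omega$ is arbitrary, $\hat m_0$ is supported at the origin. So $m_0$ is a bounded polynomial, hence constant. Taking adjoints in \eqref{eq:rigid} and reversing time gives an identity of the same form with $\overline{m_\tau}$ in place of $m_0$.
\end{proof}

To separate $V$ from $\Phi$ we need the density to move. This follows from the gradient structure.

\begin{lemma}\label{lem:move}
For every $\theta\in\Theta$, $\hat\mu_\tau-\hat\mu_0$ is nonzero almost everywhere.
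\end{lemma}

\begin{proof}
The drift is bounded, so $\mu_0$ and $\mu_\tau$ have exponential moments and real-analytic Fourier transforms. It suffices to show that $\mu_\tau\ne\mu_0$. Suppose they are equal. Write $\partial_t\mu=\nabla\cdot J$ with $J=\nabla\mu+\mu\nabla\Psi$, and test with $\log(1+\mu/\epsilon)+\Psi$. Since $\Phi$ is even, the left side is the time derivative of a functional of $\mu_t$. Integrating over $[0,\tau]$ gives
\[
0=\int_0^\tau\!\!\int\frac{|J|^2+\epsilon\,J\cdot\nabla\Psi}{\mu+\epsilon}\,dx\,dt .
\]
We have $\mu>0$, and $J$ and $\nabla\Psi$ are square integrable. So the second term vanishes as $\epsilon\to0$, and $J=0$. Then $\mu_t$ is a multiple of $e^{-\Psi_t}$, which is not integrable because $\Psi_t$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
The substitution $\xi=e^{-\Psi_t/2}u$ gives $S=e^{-\Psi_\tau/2}\,\cU_{\tau,0}\,e^{\Psi_0/2}$, where $\cU$ is the propagator of $\Delta+\cB_t$ and
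\[
\cB_tu=\big(\tfrac12\partial_t\Psi+\tfrac12\Delta\Psi-\tfrac14|\nabla\Psi|^2\big)u+e^{\Psi/2}\,\nabla\cdot\big(\mu\,\nabla\Phi*(e^{-\Psi/2}u)\big).
\]
This is a norm-continuous family of bounded operators on $L^2$. So is $\dot\cB_t$, with norm $\lesssim\|h\|_{b+2}$, because $H^{b+2}\subset C_b^2$ and $\dot\mu,\partial_t\dot\mu$ enter $\dot\Psi,\partial_t\dot\Psi$ only through convolution with $\Phi$; see \eqref{eq:mfdot}.

The functions $\mu_0(\psi_i-\ip{\psi_i,\mu_0})$ span a dense subspace of $L^2$. Indeed, a function orthogonal to all of them is constant, hence zero.

(i) The hypothesis gives $\mu_0=\mu_0'$, $\mu_\tau=\mu'_\tau$ and $S=S'$. Put $h=\theta-\theta'$. Then $h_A$ is constant, hence zero. Identity \eqref{eq:rigid} holds with $\mathcal D=0$ and $m_t=e^{(\Psi'_t-\Psi_t)/2}$. By Lemma~\ref{lem:rigid}, the $L^2$ functions $\Psi_t-\Psi'_t$ are constant for $t\in\{0,\tau\}$. Thus
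\begin{equation}\label{eq:ends}
h_V+h_\Phi*\mu_0=0,\qquad h_V+h_\Phi*\mu_\tau=0 .
\end{equation}
Subtracting gives $\hat h_\Phi(\hat\mu_\tau-\hat\mu_0)=0$. Lemma~\ref{lem:move} gives $h_\Phi=0$, and then $h_V=0$.

(ii) The hypothesis gives $\dot\mu_0=0$, so $h_A=0$. It also gives $\dot\mu_\tau=0$ and $\dot S=0$. By Duhamel's formula, $\dot S=0$ is \eqref{eq:rigid} with $\cU'=\cU$, $m_t=\dot\Psi_t$ and $\mathcal D_t=2\dot\cB_t$. Since $\dot\Psi_t=h_V+h_\Phi*\mu_t+\Phi*\dot\mu_t$, Lemma~\ref{lem:rigid} yields \eqref{eq:ends} again.
\end{proof}

\subsection{Finitely many particles}

For fixed $N$ we use detailed balance. The drift of $\bX=(X^1,\dots,X^N)$ is $-\nabla U_\theta$, where
\[
U_\theta(\bx)=\sum_iV(x_i)+\frac1N\sum_{i<j}\Phi(x_i-x_j).
\]
By Girsanov's theorem, the derivative of $\E_\theta F$ for a bounded path functional $F$ is $\E[F\sS_h]$, with score
\begin{equation}\label{eq:score}
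\sS_h=-\sum_i\big(h_A(X_0^i)-\ip{h_A,\mu_0}\big)-\frac1{\sqrt2}\int_0^\tau\nabla U_h(\bX_t)\cdot d\mathbf W_t .
\end{equation}
It is well defined for $h\in H^1$ by Lemma~\ref{lem:moments}.

\begin{proposition}\label{prop:finite}
Let $2\le N<\infty$ and $\theta,\theta'\in\Theta$. If $\zz_N(\theta)=\zz_N(\theta')$, then $\theta=\theta'$. If $h\in H^1$ and $\dot\zz_N=0$ at $\theta$, then $h=0$.
\end{proposition}

\begin{proof}
Call $F(\bx,\by)$ \emph{label-free} if it is invariant under separate permutations of $\bx$ and $\by$. The variables $\ip{\psi_i,\mu^N_t}$ are bounded and continuous, and they separate unlabeled pairs of configurations. Hence the integrals of the $Z_j$ determine any finite signed measure on such pairs.

Let $p(\bx,\by)$ be the transition density over time $\tau$, averaged over permutations of $\by$. By reversibility, $k(\bx,\by)=e^{-U_\theta(\bx)}p(\bx,\by)$ is symmetric. It is also positive and label-free. After independent uniform relabelings, $(\bX_0,\bX_\tau)$ has density
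\begin{equation}\label{eq:db}
\pi(\bx,\by)=e^{H_\theta(\bx)}k(\bx,\by),\qquad H_\theta(\bx)=U_\theta(\bx)+\sum_i\log\mu_0(x_i).
\end{equation}
The density $\pi$ determines $\mu_0$, and also $H_\theta(\bx)-H_\theta(\by)=\log[\pi(\bx,\by)/\pi(\by,\bx)]$. So in the first assertion $h=\theta-\theta'$ has $h_A=0$, and $U_h$ is constant.

In the second assertion, $\E[F\sS_h]=0$ for every bounded label-free $F$. Taking $F$ to depend on $\bX_0$ alone gives $h_A=0$. If $F\in C_c$ is label-free and $F(\by,\bx)=-F(\bx,\by)$, then \eqref{eq:db} gives $\E_\theta[e^{-H_\theta(\bX_0)}F]=0$ for all $\theta$. Differentiate in smooth directions and pass to $h$ by density. The score term vanishes, leaving
\[
\iint\big(U_h(\bx)-U_h(\by)\big)F(\bx,\by)\,k(\bx,\by)\,d\bx\,d\by=0 .
\]
By symmetrization this holds for all $F\in C_c$. So $U_h$ is again constant almost everywhere.

Finally, suppose $U_h$ is constant. After mollifying in each variable, we may assume that $h_V$ and $h_\Phi$ are continuous and vanish at infinity. Send all particles to infinity and away from each other; this shows that the constant is zero. Keeping one particle fixed gives $h_V=0$. Keeping two fixed gives $h_\Phi=0$.
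\end{proof}

\begin{remark}[An exact convex loss]\label{rem:convex}
Let $D=H_\vartheta-H_\theta$. Symmetrizing \eqref{eq:db} gives
\[
\E_\theta\, e^{[H_\vartheta(\bX_\tau)-H_\vartheta(\bX_0)]/2}=\iint\sqrt{\pi(\bx,\by)\pi(\by,\bx)}\,\cosh\frac{D(\by)-D(\bx)}2\,d\bx\,d\by .
\]
The left side is label-free and convex in $\vartheta$. If $A$ is known, its unique minimizer is the truth, for every $\Delta t$. Its formal first-order expansion in $\Delta t$ is the expected self-test loss of \cite{WL}, up to constants. It is related to minimum probability flow \cite{SBD} and to the Crooks relation \cite{Crooks}. We do not base the estimator on it, because its curvature depends on the overlap between the data and their time reversal, which vanishes as $N\to\infty$.
\end{remark}

\section{Conclusion}\label{sec:concl}

The time-step bias of weak-form estimators is not forced by unlabeled data. Two snapshots at any fixed separation attain the minimax rate \eqref{eq:headline} of labeled data, even with far too many particles to match. Equal-time statistics supply the fine structure of the potentials, and the covariance between the snapshots supplies the rest.

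\paragraph{Limitations.} The stability constant comes from compactness, so its dependence on $\Delta t$ and $\Theta$ is not explicit. The loss \eqref{eq:loss} need not be convex, and we make no claim about the cost of minimizing it. The potentials are smooth and decay at infinity, so growing traps and singular kernels are not covered. The threshold on $s$ has not been optimized. For $\nabla V$ alone, our bounds match only when $N\le M^{(d+2)/(2s-2)}$; we do not know its exact rate beyond that range.

\appendix

\section{Estimates uniform in the number of particles}\label{app:uniform}

Let $\sa_N=(\chi f_1,\Pi f_2,\chi\mu_0)$, where $f_k=\mu_\tau^{\otimes k}$ if $N=\infty$. The product $\sa_Nh$ is taken componentwise. This appendix proves the following.

\begin{proposition}\label{prop:structure}
Uniformly in $\theta\in\Theta$ and $2\le N\le\infty$:
\begin{enumerate}[label=\rm(\alph*)]
\item $\|\sa_N\|_{\bar r}\lesssim1$, and each component of $\sa_N$ is at least $c>0$ on $B_{R+1}$.
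\item $\|\dot\pp_N+\sa_Nh\|_{r+1/4}+|\dot\yy_N|\lesssim\|h\|_r$ for $r=1$. If $N=\infty$, this holds for all $r\in[-b,b+\frac74]$. If $N<\infty$, then $|\dot\zz_N|\lesssim\sqrt N\|h\|_1$.
\item $\|\dot\pp_N-\dot\pp_\infty\|_0+\|\dot\pp^V_N-\dot\pp^V_\infty\|_1+|\dot\yy_N-\dot\yy_\infty|\lesssim N^{-1/2}\|h\|_1$.
\item $\|\dot\pp_\infty^V+\sa_\infty^Vh_V\|_1\lesssim\|h_V\|_{3/4}+\|h\|_{-b}$.
\end{enumerate}
\end{proposition}

Norms of time-dependent functions include a supremum over $[0,\tau]$ unless a time is displayed. Since $s'>\bar r+1+d/2$, the $H^{s'}$ norm controls $\nabla V$ and $\nabla\Phi$ in $C_b^{\bar r}\cap H^{\bar r}$.

For fixed $N$, all densities below are smooth functions of $\theta\in H^{s'}$ with values in $C([0,\tau];H^{\bar r}\cap L^1)$. For the particle density and its marginals, this follows from Duhamel's formula in polynomially weighted Sobolev spaces. For $\mu$ and $g$ it follows from the implicit function theorem. We may therefore compute with smooth $h$ and extend by density.

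We also use Aronson's theorem \cite{Aronson}: over a bounded time interval, the transition density of Brownian motion with a bounded measurable drift has Gaussian upper and lower bounds. Their constants depend only on the dimension, the interval and the bound on the drift.

\subsection{Linear estimates}

Suppose $\partial_tu=\Delta u+\nabla\cdot(\mathcal A_tu+G)$, where $\mathcal A_t$ is uniformly bounded on $\mathcal X=L^p$ or $H^r$. Duhamel's formula, heat smoothing and the singular Gronwall lemma give
\begin{equation}\label{eq:heat}
\|u\|_{\mathcal X}\lesssim\|u(0)\|_{\mathcal X}+\|G\|_{\mathcal X},\qquad
\|u\|_{r+1/2}\lesssim\|u(0)\|_{r+1/2}+\|G\|_r\quad(\mathcal X=H^r).
\end{equation}
In particular $\|\mu\|_{\bar r}\lesssim1$, since $\nabla\Psi_t$ is bounded in $C_b^{\bar r}$.

Call an operator on functions of $(x_1,\dots,x_k)$ \emph{elementary} if it is composed of permutations of the variables, tensor products with $\mu_t$, and exactly one of
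\[
F\mapsto\nabla V(x_i)F,\qquad F\mapsto\nabla\Phi(x_i-x_j)F,\qquad F\mapsto\int\nabla\Phi(x_i-z)F(\cdot,z)\,dz .
\]
We call the last operation a \emph{contraction}. Elementary operators are bounded on $L^p$, $1\le p\le2$, by H\"older's inequality. They are bounded on $H^r$, $|r|\le\bar r$, by the Leibniz rule, duality and interpolation. In the same way $\Pi:H^r(\R^{2d})\to H^r(\R^d)$ is bounded. The operator $\cL_t-\Delta$ is the divergence of a sum of elementary operators.

For a rough function $h$ on $\R^d$ we have
\begin{equation}\label{eq:prod}
\begin{gathered}
\|h(x_i)F\|_r+\|h(x_i-x_j)F\|_r\lesssim\|h\|_r\|F\|_{|r|+b},\\
\Big\|\int h(x_i-z)F(\cdot,z)\,dz\Big\|_{r'}+\|\Pi[h(x_i)F]\|_{r'}\lesssim\|h\|_r\|F\|_{|r|+|r'|}.
\end{gathered}
\end{equation}
To see this, change variables linearly so that $h$ depends on a single variable. The first line then follows from Peetre's and Young's inequalities in Fourier space, as $b>d/2$. In the second line that variable is integrated out, and the bound is Cauchy--Schwarz.

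\begin{lemma}[High frequencies equilibrate]\label{lem:param}
Let $|r|\le b+2$ and $\partial_tu=\Delta u+\nabla\cdot(\sum_lF_l\nabla H_l+G)$. The sum is finite, and each $H_l$ is $h_V(x_i)$ or $h_\Phi(x_1-x_2)$. If $\|F_l\|_{\bar r}+\|\partial_tF_l\|_{\bar r-2}\lesssim1$, then
\[
\Big\|u(\tau)+\sum_lF_l(\tau)H_l\Big\|_{r+1/4}\lesssim\|u(0)\|_r+\|G\|_{r-1/2}+\|h\|_r .
\]
\end{lemma}

\begin{proof}
The function $v=u+\sum_lF_lH_l$ solves
\[
\partial_tv=\Delta v+\nabla\cdot\Big(G-\sum_lH_l\nabla F_l\Big)+\sum_lH_l\,\partial_tF_l .
\]
By \eqref{eq:prod}, the products $H_lF_l$, $H_l\nabla F_l$ and $H_l\partial_tF_l$ are $O(\|h\|_r)$ in $H^r$. Apply Duhamel's formula, using $\|\nabla e^{t\Delta}\|_{H^{r-1/2}\to H^{r+1/4}}\lesssim t^{-7/8}$ for the flux and the smoothing of $e^{\tau\Delta}$ for $v(0)$.
\end{proof}

Let $\partial_\psi$ denote differentiation in the direction $(0,0,\psi)$, where $\psi$ is any of the $\psi_i$. Then $\partial_\psi\mu$ solves $\partial_t\xi=\cL_t\xi$ with initial value $-\mu_0(\psi-\ip{\psi,\mu_0})$. It is bounded in $H^{\bar r}\cap L^1$. Also,
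\begin{equation}\label{eq:mudot}
\partial_t\dot\mu=\cL_t\dot\mu+\nabla\cdot(\mu\nabla h_V+\mu\nabla h_\Phi*\mu),\qquad\dot\mu_0=-\mu_0(h_A-\ip{h_A,\mu_0}).
\end{equation}
By \eqref{eq:heat}, $\|g\|_{\bar r}\lesssim1$. Differentiating an elementary operator replaces $V$, $\Phi$ or one factor $\mu$ by $h_V$, $h_\Phi$ or $\dot\mu$. Hence \eqref{eq:heat} and \eqref{eq:prod}, applied first to $\dot\mu$ and then to $\dot g$ and $\partial_\psi\dot\mu$, give
\begin{equation}\label{eq:mfdot}
\begin{gathered}
\|\dot\mu\|_{r-1/2}+\|\dot g\|_{r-1/2}+\|\partial_\psi\dot\mu\|_{r-1/2}\lesssim\|h\|_r\qquad(-b\le r\le b+2),\\
\|\dot\mu\|_{L^1}+\|\partial_\psi\dot\mu\|_{L^1}\lesssim\|h\|_1 .
\end{gathered}
\end{equation}
For the first line, each source flux is $O(\|h\|_r)$ in $H^{r-1}$. For the second, each is a product of two $L^2$ functions.

\subsection{Moment bounds}

Let $\eta_i=\delta_{X^i_t}-\mu_t$. For $1\le k\le N$, let $\sU_k(t)$ be the average of $\eta_{i_1}\otimes\cdots\otimes\eta_{i_k}$ over all $k$-tuples of distinct indices.

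\begin{lemma}\label{lem:moments}
For $t\le\tau$, $1\le q<\infty$ and measurable $|\phi|\le1$,
\[
(\E|\ip{\phi,\sU_k(t)}|^q)^{1/q}\le C_{k,q}N^{-k/2}.
\]
Moreover $\E\sS_h^2\lesssim N\|h\|_1^2$.
\end{lemma}

\begin{proof}
Let $P$ be the law of $\bX$ on $[0,\tau]$. Let $Q$ be the law of $N$ independent particles $\bar\bX$ with drift $-\nabla\Psi_t$ and initial density $\mu_0$. Under $Q$, expand an even power $q$ of $\ip{\phi,\sU_k}$. A term has mean zero unless each of its indices occurs at least twice. This leaves $O(N^{qk/2})$ bounded terms, each with weight $O(N^{-qk})$. So the bound holds under $Q$. By H\"older's inequality, it remains to show that $\E_P(dP/dQ)^\epsilon\lesssim1$ for some $\epsilon>0$ independent of $N$.

Let $\mathbf e_t(\bx)\in\R^{Nd}$ have components $\frac1N\sum_j\nabla\Phi(x_i-x_j)-\nabla\Phi*\mu_t(x_i)$. As $\nabla\Phi(0)=0$, it is the difference of the two drifts. Both drifts are Lipschitz on $\R^{Nd}$, uniformly in $N$. Couple $\bX$ and $\bar\bX$ through the same noise and initial data \cite{Szn}. Gronwall's lemma gives
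\[
I:=\int_0^\tau|\mathbf e_t(\bX_t)|^2dt\lesssim\int_0^\tau|\mathbf e_t(\bar\bX_t)|^2dt .
\]
Apply Jensen's inequality in $t$ and $i$, and then Hoeffding's inequality conditionally on $\bar X^i_t$. This gives $\E e^{cI}\lesssim1$ for some $c>0$. By Girsanov's theorem, $dP/dQ=\exp(\cM+\frac12\ip{\cM})$ for a $P$-martingale $\cM$ with $\ip\cM=I/2$. By Cauchy--Schwarz,
\[
\E_P(dP/dQ)^\epsilon\le\big(\E_P\,e^{(2\epsilon^2+\epsilon)\ip\cM}\big)^{1/2}\lesssim1
\]
for small $\epsilon$.

Both $X^1$ and $X^1-X^2$ are Brownian motions plus uniformly bounded adapted drifts. Their densities therefore solve Fokker--Planck equations with uniformly bounded drifts, and are uniformly bounded by \eqref{eq:heat} with $p=\infty$. It\^o's isometry and Jensen's inequality now give the bound on \eqref{eq:score}.
\end{proof}

\subsection{The correlation hierarchy}

Let $E_k=\E\,\sU_k=\E[\eta_1\otimes\cdots\otimes\eta_k]$. Set $E_0=1$, and $E_k=0$ for $k<0$ or $k>N$. Then $E_k(0)=0$ for $k\ge1$, and
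\begin{equation}\label{eq:fE}
f_1=\mu_\tau+E_1(\tau),\qquad g_N=N(E_2-E_1\otimes E_1)(\tau).
\end{equation}
Write $\mathcal Q(\alpha,\beta)=\nabla\cdot(\alpha\,\nabla\Phi*\beta)$ and $\delta_i=\delta_{X_t^i}$. By It\^o's formula, $\eta_i$ has drift
\[
\Delta\eta_i+\nabla\cdot(\eta_i\nabla V)+\frac1N\sum_{j\ne i}\big[\mathcal Q(\delta_i,\delta_j)-\mathcal Q(\mu,\mu)\big]-\frac1N\mathcal Q(\mu,\mu).
\]
The martingale parts for different $i$ are orthogonal. Apply the product rule to $\eta_1\otimes\cdots\otimes\eta_k$. For each of the $N-k$ indices $j>k$, write the bracket as $\mathcal Q(\eta_i,\mu)+\mathcal Q(\mu,\eta_j)+\mathcal Q(\eta_i,\eta_j)$. For $j\le k$, use
\[
\mathcal Q(\delta_i,\delta_j)\otimes\eta_j=\nabla_i\cdot\big(\nabla\Phi(x_i-x_j)\,\delta_i\otimes\delta_j\big)-\mathcal Q(\delta_i,\delta_j)\otimes\mu,
\]
and expand $\delta=\eta+\mu$. Taking expectations gives, for $1\le k\le N$,
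\begin{equation}\label{eq:hier}
\partial_tE_k=\sum_{i\le k}\cL^{(i)}E_k+\nabla\cdot\Big(\frac{N-k}N\,\mathcal C_kE_{k+1}+\frac1N\sum_{l=0}^2\mathcal A_{k,l}E_{k-l}\Big).
\end{equation}
Here $\mathcal C_k$ consists of contractions, and each $\mathcal A_{k,l}$ is a linear combination of elementary operators. They do not depend on $N$.

We record two features of the first two equations. Multiplication by $\nabla\Phi$ does not occur for $k=1$. For $k=2$ it occurs only through the flux $N^{-1}f_2\nabla[\Phi(x_1-x_2)]$, with $f_2$ taken at time $t$. Also, $\nabla\cdot\mathcal A_{2,2}E_0$ is the source term in \eqref{eq:g}.

The next lemma turns a rough $L^1$ bound into a sharper Sobolev bound.

\begin{lemma}\label{lem:closure}
Let $r\in\{0,\bar r\}$. Let $F_1,\dots,F_N$ solve \eqref{eq:hier} with added sources $\nabla\cdot G_k$ and zero initial data, and let $F_k=0$ for all other $k$. Suppose that, for every $k$,
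\[
\|F_k\|_{L^1}\le C_kN^{1-k/2},\qquad\|G_k\|_r\le C_kN^{-k/2}.
\]
Then $\|F_k\|_{r+1/2}\le C_k'N^{-k/2}$ for every $k$, with $C_k'$ independent of $N$.
\end{lemma}

\begin{proof}
\emph{Step 1: from $L^1$ to $L^2$.} For $1\le p\le2$, let $\mathcal P(n,p)$ be the statement that $\|F_k\|_{L^p+L^2}\lesssim N^{1-k/2}$ for all $k\le n$. Suppose $\mathcal P(n+1,p)$ holds. Then for $k\le n$ the function $(\partial_t-\Delta)F_k$ is the divergence of a flux of size $O(N^{1-k/2})$ in $L^p+L^2$. If $p\le q\le2$ and $\frac1p-\frac1q\le\frac1{2nd}$, then $\|\nabla e^{t\Delta}\|_{L^p\to L^q}\lesssim t^{-3/4}$ on $\R^{kd}$. Hence $\mathcal P(n,q)$ holds. Now $\mathcal P(n,1)$ holds for every $n$, and $\sum_n1/n$ diverges. Starting from a sufficiently high level, we obtain $\mathcal P(n,2)$ for every $n$.

\emph{Step 2: the power of $N$.} By \eqref{eq:heat},
\[
\|F_k\|_0\lesssim\|F_{k+1}\|_0+N^{-1}(\|F_{k-1}\|_0+\|F_{k-2}\|_0)+N^{-k/2}.
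\]
Suppose $\|F_k\|_0\lesssim N^{a-k/2}$ for all $k$, where $a\ge\frac12$. Use this bound for $F_{k+1}$, and induct on $k$ for the other terms. This gives $\|F_k\|_0\lesssim N^{a-1/2-k/2}$ for all $k$. Two rounds take $a$ from $1$ to $0$.

\emph{Step 3: regularity.} The second estimate in \eqref{eq:heat} gains half a derivative at every level and preserves the powers $N^{-k/2}$. Apply it $2r+1$ times.
\end{proof}

\begin{lemma}\label{lem:E}
For every $k\ge1$,
\[
\|E_k\|_{\bar r}+\|\partial_\psi E_k\|_{\bar r}\lesssim_kN^{-k/2},\qquad
\|\dot E_k\|_{1/2}+\|\partial_\psi\dot E_k\|_{1/2}\lesssim_kN^{-k/2}\|h\|_1 .
\]
In addition, $\|E_1\|_{\bar r}\lesssim N^{-1}$ and $\|\dot E_1\|_{1/2}\lesssim N^{-1}\|h\|_1$.
\end{lemma}

\begin{proof}
Normalize $\|h\|_1=1$. We first check that all four families are $O(N^{1-k/2})$ in $L^1$. For $|\phi|\le1$ we have $\ip{\phi,E_k}=\E_\theta\ip{\phi,\sU_k}$, which is $O(N^{-k/2})$ by Lemma~\ref{lem:moments}. Each derivative of this identity costs at most $N^{1/2}$:
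\begin{itemize}[leftmargin=1.5em]
\item A derivative on the law produces a score, whose $L^2(P)$ norm is $O(N^{1/2})$.
\item Two derivatives on the law produce $\sS_h\sS_{(0,0,\psi)}-N\operatorname{Cov}_{\mu_0}(h_A,\psi)$. This is $O(N)$ in $L^{4/3}(P)$, since the second score is a sum of bounded centered independent variables.
\item A derivative on a centering $\mu$ in $\sU_k$ leaves $\sU_{k-1}$ tensored with a derivative of $\mu$. All these derivatives, including the mixed one, are bounded in $L^1$; see \eqref{eq:mfdot}.
\end{itemize}
H\"older's inequality and Lemma~\ref{lem:moments} give the $L^1$ bounds.

Now apply Lemma~\ref{lem:closure} four times. For $E_k$, take $r=\bar r$ and treat the terms containing $E_0$ as sources. They occur only for $k\le2$ and are $O(1/N)$. For $\partial_\psi E_k$, take $r=\bar r$. The sources are terms of \eqref{eq:hier} with one factor $\mu$ replaced by $\partial_\psi\mu$, so they are $O(N^{-k/2})$ in $H^{\bar r}$. For $\dot E_k$, take $r=0$. The sources are $O(N^{-k/2})$ in $L^2$ by \eqref{eq:prod}, \eqref{eq:mfdot} and the bound on $E_k$. For $\partial_\psi\dot E_k$, take $r=0$. Each source contains exactly one of $\nabla h$, $\dot\mu$, $\partial_\psi\dot\mu$, $\dot E_j$, and its other factors are controlled in $H^{\bar r}$ or $C_b^{\bar r}$. It is again $O(N^{-k/2})$ in $L^2$.

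Finally, the equation for $E_1$ is driven only by $E_2$ and $E_0/N$. So \eqref{eq:heat} gives the last two bounds in turn.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:structure}}

(a) The upper bound follows from Lemma~\ref{lem:E}. Aronson's theorem bounds $\mu_\tau$ below on compact sets, uniformly in $\theta$. It does the same for $f_1$ and $f_2$ at each fixed $N$. As $N\to\infty$, Lemma~\ref{lem:E} and Sobolev embedding give $f_k\to\mu_\tau^{\otimes k}$, $k=1,2$, uniformly in $x$ and $\theta$. The lower bound follows.

(b) Let $N=\infty$. Apply Lemma~\ref{lem:param} to \eqref{eq:mudot} and to the derivative of \eqref{eq:g}. The terms $F_l\nabla H_l$ are those in which $\nabla h$ acts by multiplication. The other fluxes contain $\dot\mu$, $\dot g$ or a contraction with $\nabla h_\Phi$. They are $O(\|h\|_r)$ in $H^{r-1/2}$ by \eqref{eq:prod} and \eqref{eq:mfdot}. At time $\tau$ we obtain
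\begin{equation}\label{eq:principal}
\|\dot\mu+\mu h_V\|_{r+1/4}+\big\|\dot g+g\,(h_V(x_1)+h_V(x_2))+(\mu\otimes\mu)\,h_\Phi(x_1-x_2)\big\|_{r+1/4}\lesssim\|h\|_r .
\end{equation}
By \eqref{eq:prod}, $\|\Pi[g\,h_V(x_i)]\|_{r+1/4}\lesssim\|h\|_r$, because $|r|+|r+\frac14|\le\bar r$. Together with the formula for $\dot\mu_0$, this proves the bound on $\dot\pp_\infty$. The bound on $\dot\yy_\infty$ follows from \eqref{eq:mfdot}.

Let $N<\infty$ and $r=1$. Apply Lemma~\ref{lem:param} to $N\dot E_1$ with $F_l=NE_1$, and to $N\dot E_2$ with $F_l\in\{NE_2,f_2\}$. Lemma~\ref{lem:E} and \eqref{eq:hier} bound $F_l$ and $\partial_tF_l$, and show that the other fluxes are $O(\|h\|_1)$ in $H^{1/2}$. In particular
\begin{equation}\label{eq:E1}
\|\dot E_1(\tau)+E_1(\tau)h_V\|_{5/4}\lesssim N^{-1}\|h\|_1 .
\end{equation}
By \eqref{eq:fE}, estimate \eqref{eq:principal} then holds with $f_1,g_N,f_2$ in place of $\mu,g,\mu\otimes\mu$. We conclude as before. The bound on $\dot\yy_N$ follows from (c), and the bound on $\dot\zz_N$ from Lemma~\ref{lem:moments}.

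(c) By \eqref{eq:E1}, $\|\dot E_1(\tau)\|_1\lesssim N^{-1}\|h\|_1$, which handles $\pp^V$. The difference $D=NE_2-g$ starts at zero and solves $\partial_tD=(\cL^{(1)}+\cL^{(2)})D+\nabla\cdot G$. Here $G$ consists of elementary operators applied to $NE_3$, $E_2$ and $E_1$. By Lemma~\ref{lem:E}, $\|G\|_{\bar r}\lesssim N^{-1/2}$ and $\|\dot G\|_0\lesssim N^{-1/2}\|h\|_1$. So \eqref{eq:heat} gives $\|D\|_{\bar r}\lesssim N^{-1/2}$, and then $\|\dot D\|_0\lesssim N^{-1/2}\|h\|_1$. The derivative of $NE_1\otimes E_1$ is $O(N^{-1}\|h\|_1)$ in $L^2$. This handles $\pp^\Phi$.

By \eqref{eq:score} and exchangeability,
\[
N\operatorname{Cov}(\ip{\psi_i,\mu_0^N},\ip{\psi_j,\mu_\tau^N})=-\ip{\psi_j,\partial_{\psi_i}f_1}=-\ip{\psi_j,\partial_{\psi_i}\mu_\tau}-\ip{\psi_j,\partial_{\psi_i}E_1(\tau)}.
\]
The first term on the right is the corresponding entry of $\yy_\infty$. The derivative of the second is bounded in Lemma~\ref{lem:E}.

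(d) For the direction $(h_V,0,0)$, use (b) with $r=3/4$. For $(0,h_\Phi,h_A)$, the source flux in \eqref{eq:mudot} is $O(\|h_\Phi\|_{-b})$ in $H^1$ by \eqref{eq:prod}, and $\|\dot\mu_0\|_{-b}\lesssim\|h_A\|_{-b}$. It remains to note that $S:H^{-b}\to H^1$ is bounded. Indeed, split $[0,\tau]$ into $2b+2$ equal intervals; Duhamel's formula gains half a derivative on each. \qed

\section{Proofs of the main results}\label{app:proofs}

For $\theta,\theta'\in\Theta$, write $\delta\pp_N=\pp_N(\theta)-\pp_N(\theta')$, and similarly $\delta\yy_N$ and $\delta\zz_N$. Let $\mathcal T_N^{\theta,\theta'}$ be the derivative of $(\pp_N,\yy_N,\zz_N)$ averaged over the segment from $\theta'$ to $\theta$. Then
\[
(\delta\pp_N,\delta\yy_N,\delta\zz_N)=\mathcal T_N^{\theta,\theta'}(\theta-\theta').
\]
Since $\Theta$ is convex, Proposition~\ref{prop:structure} holds for this operator, with $\sa_N$ replaced by its average $\bar\sa_N$. Labels (a)--(d) below refer to that proposition.

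Fix $\zeta\in C_c^\infty(B_{R+1})$ equal to one near $\overline B_R$. By (a), $\zeta/\bar\sa_N$ is bounded in $H^{\bar r}$. By \eqref{eq:prod}, it is a uniformly bounded multiplier on $H^r$ for $|r|\le b+2$.

\subsection{Stability}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
We prove at the same time that, in case (S),
\begin{equation}\label{eq:weakstab}
\|\theta-\theta'\|_{-b}\lesssim\|\delta\pp_\infty\|_{-b}+|\delta\yy_\infty| .
\end{equation}
Let $r=1$ for \eqref{eq:stab} and $r=-b$ for \eqref{eq:weakstab}. Suppose the estimate fails. Then there are $N_n$ and $\theta_n\ne\theta_n'$ such that
\[
h_n=\frac{\theta_n-\theta_n'}{\|\theta_n-\theta_n'\|_r}\qquad\text{satisfies}\qquad\mathcal T_{N_n}^{\theta_n,\theta_n'}h_n\to0\quad\text{in }H^r\times\ell^2\times\ell^2 .
\]
For \eqref{eq:weakstab}, $N_n=\infty$. In case (P), we discard the $\pp$ component throughout.

The sequence $h_n$ is precompact in $H^r$. In case (P) this is clear. In case (S), (b) gives $\bar\sa_{N_n}h_n=\rho_n+o(1)$ in $H^r$, with $\rho_n$ bounded in $H^{r+1/4}$. Hence $h_n=(\zeta/\bar\sa_{N_n})\rho_n+o(1)$, and Rellich's theorem applies.

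Pass to a subsequence along which $h_n\to h$ with $\|h\|_r=1$, and $\theta_n\to\theta$, $\theta'_n\to\theta'$ in $H^{s'}$. We may also assume that $N_n$ equals a fixed $N$ or tends to $N=\infty$. Then $\mathcal T_N^{\theta,\theta'}h=0$. Indeed, (c) lets us replace $N_n$ by $N$, and (b) lets us replace $h_n$ by $h$. The operator is strongly continuous in $(\theta,\theta')$, because it is continuous on smooth directions and uniformly bounded by (b).

If $\theta\ne\theta'$, then $h$ is a multiple of $\theta-\theta'$, so $\delta\yy_N=0$ and $\delta\zz_N=0$. This contradicts Proposition~\ref{prop:finite} if $N<\infty$, and Theorem~\ref{thm:unique}(i) if $N=\infty$.

If $\theta=\theta'$, then $h\neq0$ is in the kernel of the derivative at $\theta$. For $N<\infty$ this contradicts Proposition~\ref{prop:finite}. Let $N=\infty$. In case (P), $h\in H^s$. In case (S), $\dot\pp_\infty=0$, so (b) gives $\sa_\infty h\in H^{r+1/4}$ and hence $h\in H^{r+1/4}$. Iterating gives $h\in H^{b+2}$. In both cases this contradicts Theorem~\ref{thm:unique}(ii).
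\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: the loss at the truth.} The bracket in the first statistic of \eqref{eq:stats} equals
\[
\sU_2+\tilde\sU_2-\sU_1\otimes\tilde\sU_1-\tilde\sU_1\otimes\sU_1 .
\]
The Fourier transform of $\Pi F$ at $\eta$ is $\ip{\phi\otimes\bar\phi,F}$ with $\phi(x)=\chi(x)e^{-i\eta\cdot x}$. Lemma~\ref{lem:moments} therefore shows that the Fourier transform of $\widehat\pp$ has variance $O(1/M)$ at every frequency, and that of $\widehat\pp^V$ has variance $O(1/(MN))$. With $k=1$ and $q=4$, it also gives $\E|\widehat\yy-\yy_N|^2\lesssim1/M$. The same holds for $\widehat\zz$, since $|Z_j|\le1$. As $2b>d$ and $K_n^{d+2}/n=\varepsilon_n^2$, we conclude that $\E\,\mathcal E(\theta)\lesssim1$.

Put $Y=1+\mathcal E(\theta)^{1/2}$ and $h=\widehat\theta-\theta$, and take differences between $\widehat\theta$ and $\theta$. Since $\mathcal E(\widehat\theta)\le\mathcal E(\theta)$,
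\begin{equation}\label{eq:fit}
\begin{gathered}
\|\delta\pp_N\|_{-b}+|\delta\yy_N|+|\delta\zz_N|\lesssim YM^{-1/2},\\
\|P_{K_M}\delta\pp_N\|_1\lesssim Y\varepsilon_M,\qquad\|P_{K_{MN}}\delta\pp_N^V\|_1\lesssim Y\varepsilon_{MN}.
\end{gathered}
\end{equation}
Case (P) now follows from Theorem~\ref{thm:stab}. In case (S), we may assume that $M$ exceeds a large constant, because $\Theta$ is bounded.

\emph{Step 2: the joint rate.} Suppose $\|a\|_{\bar r}+\|u\|_s\lesssim1$. Split both factors at frequency $K/2$. The product of the low-frequency parts is annihilated by $1-P_K$, so \eqref{eq:prod} gives
\begin{equation}\label{eq:tail}
\|(1-P_K)(au)\|_1\lesssim K^{1-s}+K^{-1}\|u\|_1 .
\end{equation}
With (b), this yields $\|(1-P_K)\delta\pp_N\|_1\lesssim K^{1-s}+K^{-1/4}\|h\|_1$. Take $K=K_M$ and use \eqref{eq:stab} and \eqref{eq:fit}. The last term is absorbed, and we obtain $\|h\|_1\lesssim Y\varepsilon_M$. This proves the bound for $\Phi$.

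\emph{Step 3: the external potential.} Put $e=Y(M^{-1/2}+\varepsilon_{MN})$. Since $N^{-1/2}\varepsilon_M\le\varepsilon_{MN}$, Step 2 gives $N^{-1/2}\|h\|_1\lesssim e$. Then \eqref{eq:weakstab}, (c) and \eqref{eq:fit} give $\|h\|_{-b}\lesssim e$. By (c) and (d),
\[
\|\delta\pp_N^V+\bar\sa_\infty^Vh_V\|_1\lesssim\|h_V\|_{3/4}+e .
\]
Use this and \eqref{eq:fit} below frequency $K_{MN}$, and \eqref{eq:tail} above it:
\[
\|h_V\|_1\lesssim\|\bar\sa^V_\infty h_V\|_1\lesssim e+\|h_V\|_{3/4}+K_{MN}^{-1}\|h_V\|_1 .
\]
By interpolation, $\|h_V\|_{3/4}\le\epsilon\|h_V\|_1+C_\epsilon\|h_V\|_{-b}$ for any $\epsilon>0$. Hence $\|h_V\|_1\lesssim e$. Square and take expectations.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Constants may now depend on $L$. Let $T=L\tau$, and let $\mathcal F$ be the $\sigma$-field of the labeled observations of one sample. Expectations are taken at $\theta=0$, where the particles are independent Brownian motions with density $\nu_t=e^{t\Delta}\nu$.

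\emph{Step 1: linearizing the likelihood.} For $\theta=(V,\Phi,0)$, the likelihood ratio on path space is $\Lambda=\exp(\cM-\frac12\ip\cM)$, with $\cM=-2^{-1/2}\int\nabla U_\theta\cdot d\mathbf W$. Suppose $\E\exp(\ip\cM_T/\gamma^2)\le2$ for a sufficiently small $\gamma$. Then $\E\Lambda_T^8\le(\E e^{120\ip\cM_T})^{1/2}\le2$. Since $\Lambda-1=\int\Lambda\,d\cM$, the inequalities of Doob and Burkholder--Davis--Gundy give $\E\sup_t|\Lambda_t-1|^4\lesssim\gamma^4$. Therefore
\[
\E(\Lambda_T-1-\cM_T)^2\le\E\big[\sup_t|\Lambda_t-1|^2\,\ip\cM_T\big]\lesssim\gamma^4 .
\]
The Kullback--Leibler divergence of the observations from their law at $\theta=0$ thus satisfies
\begin{equation}\label{eq:KL}
\mathrm{KL}\le\E\big(\E[\Lambda_T\mid\mathcal F]-1\big)^2\lesssim\E\big(\E[\cM_T\mid\mathcal F]\big)^2+\gamma^4 .
\end{equation}

\emph{Step 2: oscillating perturbations.} Let $\varphi=\Delta\varphi_0$, where $\varphi_0\in C_c^\infty(B_1)$ is even and nonzero. For large $K$, choose $D\asymp K^d$ points $x_j$ such that the $2D$ balls $B(\pm x_j,1/K)$ are disjoint and lie in $B_R$. Let $\mathcal V$ be the span of the even functions $\varphi(K(x-x_j))+\varphi(K(x+x_j))$. Every $u\in\mathcal V$ satisfies
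\[
\|u\|_s\lesssim K^s\|u\|_0,\qquad\|\nabla u\|_0\asymp K\|u\|_0,\qquad\|\nabla u\|_{L^\infty}\lesssim K^{1+d/2}\|u\|_0 .
\]
Also $u=\Delta u_0$ with $\|u_0\|_0\lesssim K^{-2}\|u\|_0$. Hence $\|e^{v\Delta}\Delta u\|_0\lesssim\min(K^2,K^{-2}v^{-2})\|u\|_0$.

Let $(Z,a)$ be $(X^1,1)$ or $(X^1-X^2,2)$, and consider the terminal value of the It\^o martingale,
\[
\cN(Z)=u(Z_T)-u(Z_0)-a\int_0^T\Delta u(Z_t)\,dt .
\]
Given $\mathcal F$, the process $Z$ is a concatenation of Brownian bridges. For $t\in[t_\ell,t_{\ell+1}]$ this gives $\E[\Delta u(Z_t)\mid\mathcal F]=(e^{v(t)\Delta}\Delta u)(\bar Z_t)$, with $v(t)=a(t-t_\ell)(t_{\ell+1}-t)/\tau$. Here $\bar Z_t$ is the linear interpolation of the observations, and it has a uniformly bounded density. Since $\int_0^T\min(K^2,K^{-2}v(t)^{-2})\,dt\lesssim1$,
\begin{equation}\label{eq:bridge}
\E\big(\E[\cN(Z)\mid\mathcal F]\big)^2\lesssim\|u\|_0^2 .
\end{equation}
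From now on let $\|u\|_0\le\varrho:=c_0K^{-s}$, with $c_0$ small. Then $(u,0,0)$ and $(0,u,0)$ lie in $\Theta$. Moreover $\|\nabla u\|_{L^\infty}^4\lesssim\varrho^2$, because $s\ge d+2$.

\emph{Step 3: the external potential.} For $\theta=(u,0,0)$ the $MN$ particles are independent. Apply \eqref{eq:KL} to one of them, with $\cM_T=-\frac12\cN(X^1)$ and $\gamma\lesssim\|\nabla u\|_{L^\infty}$. By \eqref{eq:bridge}, the divergence of the full data is $\lesssim MN\varrho^2$. Take $K=K_*K_{MN}$, with $K_*$ a large constant. Then the divergence is $\lesssim c_0^2K^d$.

\emph{Step 4: the interaction potential.} Take $K=K_*K_M$, so that $N\le e^K$. We restrict $u$ so that it is almost invisible to the mean field. Let $n=\lfloor c_1K\rfloor$, and let $\mathcal V'\subset\mathcal V$ consist of the functions whose moments of degree less than $n$ vanish. There are at most $n^d$ constraints, so $\dim\mathcal V'\ge D/2$ for small $c_1$. For $u\in\mathcal V'$, Taylor expansion of $\nabla\nu$ gives
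\[
\beta:=\sup_{t\ge0}\|\nabla u*\nu_t\|_{L^\infty}\lesssim\|u\|_{L^1}\frac{R^n}{n!}\int|\eta|^{n+1}|\hat\nu(\eta)|\,d\eta\le\frac{C^{n+1}}{\sqrt{n!}}\|u\|_0 .
\]
For large $K_*$ this implies $\beta\le e^{-K}\varrho$, and so $N\beta^2\le\varrho^2$.

For $\theta=(0,u,0)$ we have $\cM_T=-\frac1{2N}\sum_{i<j}\cN(X^i-X^j)$. Its conditional expectation is a centered $U$-statistic of the independent particle records. Also,
\[
\E[\cN(X^1-X^2)\mid X^1]=\sqrt2\int_0^T\nabla u*\nu_t(X^1_t)\cdot dW_t^1 .
\]
The variance formula for $U$-statistics and \eqref{eq:bridge} now give
\[
\E\big(\E[\cM_T\mid\mathcal F]\big)^2\lesssim\|u\|_0^2+N\beta^2\lesssim\varrho^2 .
\]
Next, $\ip\cM_T=\frac12\int_0^T\sum_i|\frac1N\sum_{j\ne i}\nabla u(X_t^i-X_t^j)|^2dt$. The inequalities of Jensen and Hoeffding, used as in Lemma~\ref{lem:moments}, allow $\gamma^2\lesssim\|\nabla u\|_{L^\infty}^2+N\beta^2$. By \eqref{eq:KL}, the divergence of the full data is $\lesssim M\varrho^2\le c_0^2K^d$.

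\emph{Step 5: testing.} By a volume argument, the $L^2$ ball of radius $\varrho$ in $\mathcal V$ or $\mathcal V'$ contains $J\ge2^{D/2}$ points at mutual distance at least $\varrho/2$. Their gradients are separated by $\gtrsim K\varrho$. By Fano's inequality \cite{Tsy}, any test between them has average error probability at least $1-(Cc_0^2K^d+\log2)/\log J$. This is at least $1/2$ for small $c_0$ and large $K_*$. The minimax risk is therefore $\gtrsim K^2\varrho^2\asymp K^{2-2s}$. This is of order $\varepsilon_{MN}^2$ in Step 3 and $\varepsilon_M^2$ in Step 4.
\end{proof}

\end{document}
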